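\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{When Platform Competition Yields the Collusive Outcome:\\ Outside Options and Non-Reciprocal Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one-shot price competition between identical two-sided platforms can approach the collusive outcome because users have an outside option. We study the single-homing logit model as differentiation vanishes. Suppose first that stand-alone values are positive, within-side externalities are absent, and the two cross-side externalities have equal size and opposite signs. Away from two explicit thresholds there is at most one pure-strategy equilibrium. If the externality is below the first threshold, profits tend to zero. If it is above both, prices and profits tend to those of the cartel. Yet almost nobody takes the outside option, and without it the symmetric equilibrium has vanishing profit. For externality matrices with nonpositive diagonal and positive determinant, in markets that a cartel would cover, we give sufficient conditions and nearly matching necessary conditions for a symmetric equilibrium to approach the cartel outcome. These allow both cross-side externalities to be positive. Finally, for asymmetric platforms and general integrable tastes, every regular Cournot equilibrium is a limit of price equilibria as the difference between the cross-side externalities grows with their sum held fixed.
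\end{abstract}

\section{Introduction}\label{sec:intro}

The two sides of a platform rarely value each other equally. Advertisers want viewers, while viewers would prefer fewer advertisers \citep{AC05}. Card rewards financed by merchants benefit one side of each transaction at the expense of the other. We call cross-side externalities \emph{non-reciprocal} when they differ in this way.

In the standard theory of platform competition, non-reciprocity affects the structure of prices but not profits. In the covered markets of \citet{Arm06} and \citet{TZ21}, profits depend on linear cross-side externalities only through their sum. \citet{CGL25} add an outside option to the logit version of this model. They find that competition gives lower prices than collusion and, when within-side externalities are not too positive, that a better outside option lowers profits. These results hold for sufficiently small cross-side externalities. They leave open whether competition and the outside option still discipline platforms when cross-side externalities are large relative to differentiation.

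We show that both forms of discipline can fail completely. Consider two identical platforms with no costs and no capacity limits. A buyer gains $3$ per unit mass of sellers on her platform, and a seller loses $3$ per unit mass of buyers. Apart from these effects, every user values joining at $1$, and differentiation is arbitrarily small. Without an outside option, the symmetric equilibrium profit tends to $0$, as in the Bertrand model. With an outside option, the pricing game has a unique pure-strategy equilibrium, and industry profit tends to $2$. This is the whole surplus, so a cartel could do no better. Users' choices are uniquely determined at all prices, so the conclusion does not depend on selecting their expectations.

We prove three main results. Theorem~\ref{thm:A} covers the family containing this example: any number of platforms, positive stand-alone values, and externalities that cancel in the aggregate. For small differentiation, and away from two thresholds, it determines all pure-strategy equilibria. In the limit, platforms obtain either none of the surplus or all of it.

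Theorem~\ref{thm:B} treats externality matrices with nonpositive diagonal and positive determinant, in markets that the cartel would cover. It gives sufficient conditions for a symmetric equilibrium to converge to the cartel outcome. When within-side externalities are negative, the same conditions with weak inequalities are necessary. Whatever the sum of the cross-side externalities in such a market, the conditions hold once their difference is large enough.

Theorem~\ref{thm:C} identifies the mechanism without assuming logit tastes or symmetry. As non-reciprocity grows, every regular Cournot equilibrium is approached by price equilibria. Here regular means interior, strict and nondegenerate. In the logit model with concave network surplus, the price equilibrium is eventually unique in pure strategies. All our equilibria are verified against arbitrary price deviations, not only local ones.

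\textbf{Related Literature.} The model is that of \citet{CGL25}, and Proposition~\ref{prop:foc} is an asymmetric form of their first-order condition. The covered-market price formula that we use as a benchmark is due to \citet{TZ21}. Other treatments of partial participation use logarithmic network effects \citep{PS24} or competition in net fees \citep{EWW24}. \citet{LP20} and \citet{PS22} study collusion sustained by repeated play, which is absent here.

Equilibria at a kink of demand, where competitors charge collusive prices, go back to \citet{Sal79}. Congestion is also a known source of market power \citep{AO07}. Those markets are profitable without an outside option, whereas in our example the outside option creates the profit. Proposition~\ref{prop:recip} shows that this requires non-reciprocity. \citet{SP23} obtain positive profits for undifferentiated duopolists serving two interacting groups in a covered market, with one price per firm and a selection among users' equilibria. \citet{BM10} find that competition need not lower prices in a competitive-bottleneck model. The deviation that the outside option defeats is the divide-and-conquer strategy of \citet{CJ03}. \citet{BT09} show that within-side rivalry can also block that strategy.

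\citet{KS83} derive Cournot outcomes from capacity choices, and \citet{Viv86} and \citet{KM89} relate them to steep marginal costs. \citet{Arm06} and \citet{WW16} show that tariffs contingent on the other side's participation change the intensity of competition by changing how rivals' participation responds. Theorem~\ref{thm:C} builds on these ideas. In our setting the rigidity of rivals' participation costs nothing and survives large deviations. This gives a price-setting foundation for Cournot models of platforms such as \citet{CJLP19}. There is also a parallel with reciprocal access charges, which are profit-neutral under two-part tariffs and full participation \citep{LRT98}, but not under elastic participation \citep{Des03}.

\textbf{Organization of the Article:} Section~\ref{sec:model} sets up the model. Section~\ref{sec:eq} gives the equilibrium conditions and an exact formula for the gain from a deviation. Section~\ref{sec:main} determines when competition approaches collusion, and Section~\ref{sec:cournot} establishes the Cournot limit. Section~\ref{sec:policy} discusses implications, and Section~\ref{sec:concl} lists open questions. Proofs are in Appendix~\ref{app}.

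\section{The Platform Model with Non-Reciprocal Externalities}\label{sec:model}

There are $N\ge2$ platforms and two sides $k\in\{b,s\}$, called buyers and sellers, each of mass one. Platform $i$ charges prices $p^i\in\R^2$ and serves masses $x^i=(x^i_b,x^i_s)$. The masses $x^0=\one-\sum_{i\ge1}x^i$ stay outside, where $\one=(1,1)$. Products, quotients, functions and inequalities of vectors are taken componentwise, and a dot denotes the inner product.

$(i)$ \textbf{Stage 2 (users' choices):} Each user joins at most one platform. On side $k$, the outside option yields $\varepsilon_k^0$ and platform $i$ yields $u^i_k+\varepsilon^i_k$, where
\[
u^i=V+\Phi x^i-p^i,\qquad
\Phi=\begin{bmatrix}\phi_{bb}&\phi_{bs}\\ \phi_{sb}&\phi_{ss}\end{bmatrix}.
\]
The vector $V$ is the stand-alone value of joining, net of the outside utility. In \citet{CGL25}, $V_k=-u^0_k$, so a better outside option means a lower $V_k$. The tastes $\varepsilon^i_k$ are i.i.d.\ Gumbel with scale $\beta_k>0$. Market shares therefore solve
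\begin{equation}\label{eq:logit}
x^i=e^{(u^i-v)/\beta},\qquad x^0=e^{-v/\beta},\qquad v=\beta\log\Big(\one+\sum_{i=1}^N e^{u^i/\beta}\Big).
\end{equation}
The number $v_k>0$ is the surplus of side $k$ over its outside option.

$(ii)$ \textbf{Stage 1 (platforms' choices):} Platform $i$ earns $\pi^i=p^i\cdot x^i$, and $\Pi=\sum_i\pi^i$ is industry profit. A \emph{competitive Nash equilibrium} (CNE) is a pure-strategy Nash equilibrium in prices. A \emph{collusive equilibrium} (CE) maximizes $\Pi$ over a price vector common to all platforms. We mark them by the superscripts $*$ and $C$.

Write
\[
\Phi=\Sigma+\kappa J,\qquad \Sigma=\frac{\Phi+\Phi^T}{2},\qquad \kappa=\frac{\phi_{bs}-\phi_{sb}}{2},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The number $\kappa$ measures non-reciprocity. It acts like a payment from each seller to each buyer on the same platform. Since $x\cdot Jx=0$, equation \eqref{eq:logit} gives
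\begin{equation}\label{eq:profit}
\pi^i=R(x^i)-x^i\cdot(v+\beta\log x^i),\qquad R(x):=V\cdot x+x\cdot\Sigma x .
\end{equation}
Thus $\kappa$ does not affect profits or user surplus at a given allocation. In particular, it does not affect the cartel's profit.

Let $\bar x=\one/N$. We use two assumptions.

(a) Assumption I: $\phi_{bb}\le0$, $\phi_{ss}\le0$ and $\det\Phi>0$.

(b) Assumption II: $\bar x$ is the unique maximizer of $R$ on $[0,1/N]^2$, and $c:=\nabla R(\bar x)>0$.

Assumption I makes demand single-valued. It allows cross-side externalities of any size when their signs differ. Assumption II says that a cartel facing homogeneous users would serve all of them. If $\Sigma$ is negative semidefinite, written $\Sigma\preceq0$, it reduces to $c>0$.

To let differentiation vanish, we set $\beta=t\bar\beta$ with $\bar\beta>0$ fixed, and send $t\downarrow0$. How small $t$ must be may depend on all other parameters.

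\section{Equilibrium}\label{sec:eq}

Assumption I holds throughout this section.

\subsection*{Stage 2 Solution: Market Shares}

\begin{proposition}[Single-valued demand]\label{prop:shares}
For every $\beta>0$ and every price profile, \eqref{eq:logit} has exactly one solution.
\end{proposition}

Conversely, \eqref{eq:logit} recovers the prices from any allocation with positive shares, so we may describe outcomes by allocations. Uniqueness also implies that platforms with equal prices have equal shares.

\subsection*{Stage 1 Solution: Prices}

At a given allocation, define
\begin{equation}\label{eq:defs}
\lambda=\frac{x^0}{\beta},\qquad \mu^i=\nabla R(x^i)-v-\beta-\beta\log x^i,\qquad A_i=\diag(\beta/x^i)-\Phi^T .
\end{equation}
The matrix $A_i$ is invertible, since $\det A_i>\det\Phi>0$.

\begin{proposition}[First-order condition]\label{prop:foc}
Every CNE satisfies, for all $i$,
\begin{equation}\label{eq:foc}
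x^i=T_i\mu^i,\qquad T_i:=\diag(\lambda)+\sum_{j\ne i}A_j^{-1}.
\end{equation}
\end{proposition}

We call an allocation \emph{stationary} if it satisfies \eqref{eq:foc}. At a symmetric allocation we drop the platform index. The next result evaluates every deviation from a symmetric stationary allocation. Let $\psi(z)=e^z-1-z\ge0$.

\begin{proposition}[Exact gain from a deviation]\label{prop:gain}
Consider a symmetric stationary allocation with shares $x$ and prices $p$, and put $\theta=(N-1)A^{-1}p$. Then
\begin{equation}\label{eq:theta}
\one-\theta=\lambda(\beta+\mu).
\end{equation}
Suppose a unilateral deviation leads to shares $\xi$ for the deviator, $y$ for each rival and $y^0$ outside. Set
\[
h=\xi-x,\quad d=y-x,\quad a=\log(y/x),\quad a^0=\log(y^0/x^0),\quad Q=h\cdot\Sigma h+(N-1)\,d\cdot\Sigma d .
\]
Let $D_k\ge0$ be the Kullback--Leibler divergence of the new shares on side $k$ from the old ones. The deviator's profit changes by
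\begin{equation}\label{eq:gain}
Q-\sum_k\beta_k\big[D_k+\theta_k\psi(a_k)+(1-\theta_k)\psi(a^0_k)\big].
\end{equation}
\end{proposition}

Our benchmark is the \emph{covered market}, in which the outside option is removed. There $x^0=0$, and the term $\one$ is dropped from the definition of $v$.

\begin{corollary}[The covered market]\label{cor:covered}
If $\Sigma\preceq0$, the covered market has a unique symmetric CNE. Its prices and industry profit are
\[
p^{\rm cov}=\frac{N\beta-\Phi^T\one}{N-1},\qquad \Pi^{\rm cov}=\frac{N(\beta_b+\beta_s)-\one\cdot\Sigma\one}{N-1}.
\]
\end{corollary}

This profit does not depend on $\kappa$. When $\Sigma=0$, it vanishes with differentiation.

\section{Competition and Collusion with Vanishing Differentiation}\label{sec:main}

We first solve the game when externalities cancel in the aggregate. We then allow a general matrix $\Phi$.

\subsection*{All of the Surplus or None of It}

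\begin{theorem}[A zero--one law for profits]\label{thm:A}
Let $\Phi=\kappa J$ with $\kappa>0$, let $V>0$, and define
\[
\kappa_1=N(N-1)V_b,\qquad \kappa_2=(N-1)(V_b+V_s).
\]
Then $\Pi^C\to V_b+V_s$ and $\Pi^{\rm cov}\to0$ as $t\downarrow0$. Moreover, for all sufficiently small $t$:
\begin{itemize}
\item[(i)] If $\kappa<\kappa_1$, there is exactly one CNE. It is symmetric, $p^*\to(\kappa,-\kappa)/(N-1)$, and $\Pi^*\to0$.
\item[(ii)] If $\kappa>\max\{\kappa_1,\kappa_2\}$, there is exactly one CNE. It is symmetric, and
\[
p^*-p^C=O(t),\qquad \Pi^*\to V_b+V_s,\qquad v^*\to0,\qquad x^{0*}=O(t).
\]
\item[(iii)] If $\kappa_1<\kappa<\kappa_2$, there is no CNE.
\end{itemize}
\end{theorem}

Uniqueness here is among all pure price profiles, including asymmetric ones. Case (iii) is empty if $V_s\le(N-1)V_b$.

To interpret the thresholds, set $\beta=0$ and let every rival charge the cartel price $V+\kappa J\bar x$. A rival with shares $y$ then offers buyers the utility $\kappa(y_s-1/N)$ and sellers the utility $\kappa(1/N-y_b)$. A platform that attracts $\delta$ more buyers gains $\delta V_b$. But each rival loses buyers and becomes better for sellers by $\kappa\delta/(N-1)$. The platform must match this improvement for its mass $1/N$ of sellers. The move is unprofitable when $\kappa>\kappa_1$.

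Now suppose the platform takes the whole market. An empty rival offers $\kappa/N$ to sellers and $-\kappa/N$ to buyers. In a covered market these offers cancel, so the deviator earns the full surplus $V_b+V_s$. With an outside option, buyers must receive at least zero, and the deviator earns only $V_b+V_s-\kappa/N$. This is less than its cartel share $(V_b+V_s)/N$ exactly when $\kappa>\kappa_2$. The outside option prevents the deviator from recovering from buyers what it must give to sellers.

\subsection*{General Externalities}

Under Assumptions I and II, define
\[
\bar p=V+\Phi\bar x,\qquad \bar\theta=-(N-1)\Phi^{-T}\bar p=(N-1)(\bar x-\Phi^{-T}c).
\]
The vector $\bar p$ is the limit of the cartel price. We next describe deviations from it when $\beta=0$. Given the deviator's shares $\xi\in[0,1]^2$, consider a vector $y\ge0$ of shares for each rival, and put
\[
y^0=\one-\xi-(N-1)y,\qquad r=\Phi(y-\bar x).
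\]
Thus $r$ is the utility that a rival offers. We call $y$ a \emph{response} to $\xi$ if $y^0\ge0$ and, on each side, $r_k<0$ implies $y_k=0$, while $r_k>0$ implies $y^0_k=0$. Writing $r^\pm=\max\{\pm r,0\}$, the deviator's gain is
\[
\Gamma(\xi,y)=R(\xi)-\xi\cdot r^+-R(\bar x).
\]

\begin{theorem}[When competition converges to collusion]\label{thm:B}
Let Assumptions I and II hold. Every family of CE satisfies $p^C\to\bar p$ and $\Pi^C\to NR(\bar x)>0$.
\begin{itemize}
\item[(i)] Suppose that $\bar\theta<\one$, and that $\Gamma(\xi,y)<0$ whenever $y$ is a response to $\xi$ and $(\xi,y)\ne(\bar x,\bar x)$. For all small $t$ there is a symmetric CNE with $p^*-p^C=O(t)$, $x^{0*}=O(t)$, $v^*\to0$, and
\begin{equation}\label{eq:gap}
\Pi^C-\Pi^*=\sum_k\beta_k\big[-\log(1-\bar\theta_k)-\bar\theta_k\big]+o(t).
\end{equation}
\item[(ii)] Conversely, suppose that symmetric CNE satisfy $(p^*,x^*)\to(\bar p,\bar x)$ along some sequence $t\downarrow0$. Then $\bar\theta\le\one$, and every $\xi\in(0,1)^2$ has a response with $\Gamma\le0$. If $\phi_{bb},\phi_{ss}<0$, then $\Gamma\le0$ for all $\xi\in[0,1]^2$ and all responses.
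\end{itemize}
\end{theorem}

\begin{corollary}[Explicit conditions]\label{cor:explicit}
Let Assumption II hold. The conclusion of Theorem~\ref{thm:B}(i) holds in each of the following cases.
\begin{itemize}
\item[(i)] $\Sigma\preceq0$, $\det\Phi>0$ and $0<\bar\theta<\one$. In this case the symmetric CNE is unique for small $t$. The condition $\bar\theta>0$ is automatic if $\phi_{bs},\phi_{sb}\ge0$.
\item[(ii)] $\Sigma$ has nonpositive diagonal, and $|\kappa|$ exceeds a threshold that depends only on $(N,V,\Sigma)$.
\end{itemize}
\end{corollary}

Part (ii) covers an open set of externality matrices, including ones for which interactions create surplus in the aggregate. Part (i) shows that neither side needs to dislike the other. For example, take
\[
N=2,\qquad V=\one,\qquad \Phi=\begin{bmatrix}-8&15\\1&-8\end{bmatrix}.
\]
As in a dating market, users value the other side and compete with their own. Here $\Sigma\preceq0$, $c=\one$ and $\bar\theta=(67/98,\,95/98)$. Hence $\Pi^*$ and $\Pi^C$ both tend to $2$, while $\Pi^{\rm cov}\to0$.

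\begin{proposition}[The role of non-reciprocity]\label{prop:recip}
Let Assumptions I and II hold and let $\kappa=0$. Then every sequence of symmetric CNE with $t\downarrow0$ satisfies $\limsup\Pi^*\le\lim\Pi^{\rm cov}$.
\end{proposition}

With reciprocal externalities, then, competition can match the cartel only if the covered market is at least as profitable. The outside option raises limiting profit only when $\kappa\ne0$.

\section{The Effects of Increasing Non-Reciprocity}\label{sec:cournot}

We now fix tastes and let $|\kappa|$ grow, in a more general model. On side $k$, the vector $(\varepsilon^0_k,\dots,\varepsilon_k^N)$ has any joint distribution with finite means. Let $\rho_k=\mathbb E[\max_i\varepsilon_k^i-\min_i\varepsilon_k^i]$. Platforms may differ, and
\[
u^i=g^i(x^i)+\kappa Jx^i-p^i,\qquad\text{so that}\qquad \pi^i=x^i\cdot\big(g^i(x^i)-u^i\big),
\]
where each $g^i:[0,1]^2\to\R^2$ is $C^2$. A utility profile $u$ \emph{supports} an allocation if that allocation results from optimal choices by users, with ties broken in some way.

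Fix an allocation $\hat x$. A \emph{quantity deviation} of platform $i$ is an allocation $z$ with $z^j=\hat x^j$ for all rivals $j$, together with a profile $u$ that supports it. The platform may close side $k$ by setting $u^i_k=-\infty$, and it then earns zero on that side. We call $\hat x$ a \emph{regular Cournot equilibrium} if the following conditions hold.
\begin{itemize}
\item[(R1)] All shares, including $\hat x^0$, are positive. Each allocation $x$ near $\hat x$ is supported by exactly one profile $U(x)$, and $U$ is $C^2$.
\item[(R2)] Every quantity deviation with $z^i\ne\hat x^i$ strictly lowers the profit of platform $i$.
\item[(R3)] Let $\pi^i(x)=x^i\cdot(g^i(x^i)-U^i(x))$. At $\hat x$, the Hessian of each $\pi^i$ in $x^i$ is negative definite, and the Jacobian of $(\nabla_{x^i}\pi^i)_{i=1}^N$ is nonsingular.
\end{itemize}
None of these conditions involves $\kappa$.

\begin{theorem}[Price competition yields Cournot outcomes]\label{thm:C}
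Let $\hat x$ be a regular Cournot equilibrium. For all sufficiently large $|\kappa|$, there are prices and a users' equilibrium at those prices such that no platform gains from any price deviation, whichever users' equilibrium follows it. Shares, utilities and profits differ from those at $\hat x$ by $O(1/|\kappa|)$.
\end{theorem}

When $|\kappa|$ is large and a rival's prices are fixed, a small change in its membership on one side causes a large change in the utility it offers the other side. Its membership therefore barely moves in any deviation that could be profitable. Corollary~\ref{cor:covered} shows that the outside option is essential, since profit in the covered market is independent of $\kappa$.

The theorem applies to exactly homogeneous platforms with smooth participation. If $\varepsilon_k^i=0$ for $i\ge1$, $\varepsilon^0_k$ is uniform on $[0,1]$, and $g^i=\one$, it gives the textbook Cournot shares $1/(N+1)$. For logit tastes we also obtain uniqueness.

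\begin{corollary}[The logit case]\label{cor:logit}
In the model of Section~\ref{sec:model}, fix any $V\in\R^2$, $\beta>0$ and $\Sigma\preceq0$. There is exactly one regular Cournot equilibrium. For all large $|\kappa|$ there is exactly one CNE, and its allocation converges to that Cournot equilibrium.
\end{corollary}

\begin{corollary}[Near-cartel profit for general tastes]\label{cor:general}
Let $g^i\equiv V>0$ for all $i$. No price profile yields industry profit above $\sum_k(V_k+\rho_k)$. Every regular Cournot equilibrium yields industry profit at least
\[
\sum_k\big(V_k-2N\sqrt{\rho_kV_k}\big).
\]
The corresponding price equilibria attain this lower bound up to $O(1/|\kappa|)$.
\end{corollary}

With nearly homogeneous users, the Cournot game is a smoothed demand game in the sense of \citet{Nash53}. Platforms divide the market, and none gains by claiming more than its rivals leave.

\section{Economic and Policy Discussion}\label{sec:policy}

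\textbf{A better outside option can eliminate competition:} In Theorem~\ref{thm:A}, take $N=2$, $\kappa=3$ and $V_s=1$. If $V_b=2$, limiting profit is zero. Improving the buyers' outside option by one unit gives $V_b=1$ and raises limiting profit to $2$. Counting the improvement itself, buyers gain $1/2$ and sellers lose $5/2$. This reverses the effect on profits that \citet{CGL25} establish for small cross-side externalities.

\textbf{High participation does not justify assuming coverage:} In Theorem~\ref{thm:A}(ii), participation tends to $100\%$. Nevertheless, the covered-market formula understates profit by an unbounded factor. The outside option matters through what it guarantees users after a deviation.

\textbf{Transfers between users can substitute for price fixing:} A common rule that makes one side pay the other per interaction changes $\kappa$ and leaves $\Sigma$ fixed. It brings the platforms no revenue and leaves their prices free. It has no effect on profit under a cartel or in the covered market. Yet, under the conditions of Corollary~\ref{cor:explicit}(ii), a large enough transfer supports nearly the cartel profit in a competitive equilibrium. This conclusion assumes that users single-home and cannot decline individual interactions, and that prices can be negative.

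\section{Conclusions}\label{sec:concl}

Non-reciprocal externalities make rivals' participation rigid, and an outside option makes large deviations costly. Under the conditions stated above, these two forces have the following effects:
\begin{enumerate}
\item Nearly undifferentiated logit platforms can earn nearly the cartel profit in the unique pure-strategy equilibrium of a one-shot pricing game.
\item For general tastes, price equilibria approach any regular Cournot equilibrium as non-reciprocity grows.
\end{enumerate}
We have not analyzed mixed strategies or the boundary cases of Theorem~\ref{thm:A}. For fixed $\Phi$ with $\Sigma\ne0$, our results for vanishing differentiation do not exclude additional asymmetric equilibria. It is also open how much of the effect survives multi-homing.

\appendix
\section{Appendix}\label{app}

We first prove the results of Section~\ref{sec:eq}. We then prove Theorem~\ref{thm:B} (after Lemma~\ref{lem:stat}), Corollary~\ref{cor:explicit}, Proposition~\ref{prop:recip}, Theorem~\ref{thm:A} (after Lemma~\ref{lem:sym}), and the results of Section~\ref{sec:cournot}. The letter $C$ denotes positive constants that do not depend on the parameter being sent to its limit or on the deviation considered.

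\begin{proof}[\bf Proof of Proposition~\ref{prop:shares}]
Existence follows from Brouwer's theorem. For uniqueness, we first find weights $w>0$ such that
\begin{equation}\label{eq:weights}
(wh)\cdot\Phi h\le0\quad\text{for all }h\in\R^2 .
\end{equation}
If $\phi_{bs}\phi_{sb}\ne0$, take $w=(|\phi_{sb}|,|\phi_{bs}|)$. For opposite signs the cross term in \eqref{eq:weights} vanishes. For equal signs, $\diag(w)\Phi$ is symmetric and negative definite. If $\phi_{bs}\phi_{sb}=0$, both diagonal entries are negative, and a sufficiently large or small ratio $w_b/w_s$ works. In every case the form can be taken negative definite if $\phi_{bb},\phi_{ss}<0$.

Let $x$ and $\tilde x$ solve \eqref{eq:logit}, and put $h^i=x^i-\tilde x^i$. The vector $\beta\log(x^i/\tilde x^i)+v-\tilde v$ equals $\Phi h^i$ for $i\ge1$ and equals $0$ for $i=0$. Since $\sum_{i\ge0}h^i=0$,
\[
\sum_{i\ge0}(wh^i)\cdot\beta\log(x^i/\tilde x^i)=\sum_{i\ge1}(wh^i)\cdot\Phi h^i\le0 .
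\]
The left side is positive unless $x=\tilde x$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:foc}]
Fix the prices of the rivals of $i$. Their shares satisfy $\beta\log x^j-\Phi x^j=V-p^j-v$. By the implicit function theorem, they are locally smooth functions of $v$, with $dx^j=-A_j^{-T}dv$. Also $dx^0=-\lambda\,dv$. Platform $i$ serves the remaining users, so $dx^i=T_i^T\,dv$. By Proposition~\ref{prop:shares}, it can implement each such allocation through its own prices. Equation \eqref{eq:profit} gives
\[
d\pi^i=\mu^i\cdot dx^i-x^i\cdot dv=(T_i\mu^i-x^i)\cdot dv .
\]
At a CNE this vanishes for every $dv$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gain}]
By \eqref{eq:logit} and \eqref{eq:defs}, $p=\mu+\beta-\Phi^Tx=\mu+Ax$. Hence \eqref{eq:foc} is equivalent to $\theta=Nx-\lambda\mu$, which is \eqref{eq:theta}.

For any allocation, let $W=\sum_{i\ge1}R(x^i)-\sum_{i\ge0}x^i\cdot\beta\log x^i$. Summing \eqref{eq:profit} and using $v=-\beta\log x^0$ gives $\Pi=W-\one\cdot v$. The deviation changes $v$ by $-\beta a^0$, and it changes each rival's profit by $p\cdot d$. The deviator's gain is therefore
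\begin{equation}\label{eq:split}
\Delta W+\beta\cdot a^0-(N-1)\,p\cdot d .
\end{equation}
We expand $W$, using $h+(N-1)d=x^0-y^0$ and then \eqref{eq:theta}:
\[
\Delta W=Q-\beta\cdot D+(\mu+\beta)\cdot(x^0-y^0)=Q-\beta\cdot D-\sum_k\beta_k(1-\theta_k)(e^{a^0_k}-1).
\]
Since rivals' prices are unchanged,
\begin{equation}\label{eq:rival}
\Phi d=\beta(a-a^0).
\end{equation}
It follows that
\[
(N-1)\,p\cdot d=A\theta\cdot d=\theta\cdot(\beta d/x-\Phi d)=\sum_k\beta_k\theta_k\big(\psi(a_k)+a^0_k\big).
\]
Substituting both expressions in \eqref{eq:split} gives \eqref{eq:gain}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:covered}]
The three preceding proofs apply to the covered market with $x^0=y^0=\lambda=0$, the terms $i=0$ omitted, and $a^0$ defined as $-\Delta v/\beta$. By \eqref{eq:theta}, a symmetric price is stationary exactly when $\theta=\one$. This gives $p=A\one/(N-1)=p^{\rm cov}$. With $\theta=\one$ and $Q\le0$, the gain \eqref{eq:gain} is never positive.
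\end{proof}

\textbf{Preliminary result for Section~\ref{sec:main}.} We shall use the identity
\begin{equation}\label{eq:onetheta}
\one-\bar\theta=\bar x+(N-1)\Phi^{-T}c .
\end{equation}

\begin{lemma}[Symmetric stationary allocations]\label{lem:stat}
Let Assumptions I and II hold.
\begin{itemize}
\item[(a)] Suppose $\bar\theta<\one$, and fix a compact box in $(0,\infty)^2$ with $\bar\lambda=(\one-\bar\theta)/c$ in its interior. For small $t$, exactly one symmetric stationary allocation has $\lambda$ in this box. It satisfies $(\lambda,v,x,p,\theta)\to(\bar\lambda,0,\bar x,\bar p,\bar\theta)$.
\item[(b)] Suppose $\Sigma\preceq0$. Along any sequence of symmetric stationary allocations with $t\downarrow0$, the pair $(\lambda,v)$ is bounded and $x\to\bar x$. Every limit point satisfies
\begin{equation}\label{eq:lcp}
\lambda,v\ge0,\qquad \lambda v=0,\qquad c\lambda=\one-\bar\theta-(N-1)\Phi^{-T}v .
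\end{equation}
\item[(c)] If $\Sigma\preceq0$ and $\bar\theta<\one$, the allocation in (a) is the only symmetric stationary allocation for small $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Express $x=(\one-\beta\lambda)/N$, $v=-\beta\log(\beta\lambda)$, $\mu$ and $A$ as functions of $\lambda$. On the box they converge in $C^1$ to the constants $\bar x$, $0$, $c$ and $-\Phi^T$. Stationarity says that $\lambda$ is a fixed point of
\[
\lambda\mapsto\big(x-(N-1)A^{-1}\mu\big)/\mu .
\]
By \eqref{eq:onetheta}, this map converges in $C^1$ to the constant $\bar\lambda$. It is therefore a contraction of the box for small $t$, and the stated limits follow.

(b) The symmetric part of $A$, and hence that of $A^{-1}$, is positive definite. Thus \eqref{eq:foc} implies
\[
0\le\sum_k\lambda_k\mu_k^2\le x\cdot\mu\le C-x\cdot v .
\]
Since $x=(\one-e^{-v/\beta})/N$, the vector $v$ is bounded. Pass to a subsequence on which $x\to x^\infty$ and each $\lambda_k$ converges in $[0,\infty]$.

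If $\lambda_k$ stays bounded, then $x^\infty_k=1/N$. If $\lambda_k\to\infty$, then $\mu_k\to0$ and $0\le v_k\le-\beta_k\log\beta_k\to0$. In that case \eqref{eq:defs} gives $\partial_kR(x^\infty)\le0$. By concavity of $R$,
\[
(\bar x-x^\infty)\cdot c\le(\bar x-x^\infty)\cdot\nabla R(x^\infty)\le0 .
\]
As $x^\infty\le\bar x$ and $c>0$, we get $x^\infty=\bar x$. Then $\nabla R(x^\infty)=c>0$, so no $\lambda_k$ tends to infinity.

If $v_k$ has a positive limit, then $\lambda_k=e^{-v_k/\beta_k}/\beta_k\to0$. So $\lambda v=0$ in the limit. Also $\mu\to c-v$ and $A\to-\Phi^T$. Taking limits in \eqref{eq:foc} and using \eqref{eq:onetheta} gives \eqref{eq:lcp}.

(c) Take the inner product of the last equation in \eqref{eq:lcp} with $v$. Since $v\cdot\Phi^{-T}v\le0$, we obtain $0\ge v\cdot(\one-\bar\theta)$. Thus $v=0$ and $\lambda=\bar\lambda$. Every symmetric stationary allocation therefore lies in the box of (a) for small $t$.
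\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:B}]
Step (i): The cartel. It maximizes $N[R(x)-x\cdot\beta\log(x/x^0)]$ over $(0,1/N)^2$. A maximizer exists, because the objective tends to $-\infty$ as $x^0_k\to0$ and has infinite inward slope at $x_k=0$. The objective is at most $NR(x)+Ct$ and converges pointwise to $NR(x)$. By Assumption II, $x^C\to\bar x$. The first-order condition reads
\[
v+\one/\lambda=\nabla R(x)-\beta\log x\longrightarrow c .
\]
Hence $\lambda^C$ is bounded away from zero. This gives $v^C\to0$, and then $\lambda^C\to\one/c$.

For symmetric allocations with $\lambda$ in a compact subset of $(0,\infty)^2$, equations \eqref{eq:logit} and \eqref{eq:profit} give
\begin{equation}\label{eq:expand}
\begin{split}
p&=\bar p+\beta\log\beta+O(t),\\
\Pi&=NR(\bar x)+\sum_k\beta_k\big[\log(N\beta_k)+\log\lambda_k-c_k\lambda_k\big]+o(t).
\end{split}
\end{equation}
This proves the claims about the CE, since $R(\bar x)>R(0)=0$. If $\bar\theta<\one$, inserting $\one/c$ and $\bar\lambda$ in \eqref{eq:expand} shows that the allocation of Lemma~\ref{lem:stat}(a) has all the asymptotic properties in part (i). It remains to prove that it is a CNE, and to prove part (ii).

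Step (ii): Limits of deviations. Let the rivals' common price $p$ tend to $\bar p$. Consider deviations along which $(\xi,y)$ converges. The rivals' utility $r_t=V+\Phi y-p$ tends to $r$. By \eqref{eq:logit}, $y/y^0=e^{r_t/\beta}$, so the limit of $y$ is a response to the limit of $\xi$. User surplus after the deviation is
\[
v'=\beta\log\big(\one+(N-1)e^{r_t/\beta}\big)-\beta\log(\one-\xi)\ \ge\ r_t^+ .
\]
By \eqref{eq:profit}, the upper limit of the deviator's profit is at most $R(\bar x)+\Gamma$, with $\Gamma$ evaluated at the limit of $(\xi,y)$. If the limit of $\xi$ is less than $\one$, then $v'\to r^+$ and profit converges to this bound.

Step (iii): Sufficiency. Suppose that profitable deviations from the allocation of Lemma~\ref{lem:stat}(a) exist along a sequence $t\downarrow0$. Profit before the deviation tends to $R(\bar x)$. By Step (ii) and the hypothesis on $\Gamma$, we must have $(\xi,y)\to(\bar x,\bar x)$.

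In the notation of Proposition~\ref{prop:gain}, it follows that $d\to0$, $|a|\le C|d|$, and
\[
y^0-x^0=\beta\lambda(e^{a^0}-\one)\longrightarrow0 .
\]
Equation \eqref{eq:rival} gives $\beta a^0\to0$. Since $\Phi$ is invertible and $|\beta a|\le Ct|d|$, it also gives $|d|\le C|\beta a^0|$. Put
\[
\delta_k=\beta_k\max\{|a_k^0|,\ |e^{a_k^0}-1|\}.
\]
As $\lambda\to\bar\lambda>0$, we have $\delta\to0$ and $|d|+|h|\le C|\delta|$. Thus $Q$ and the terms $\beta_k\theta_k\psi(a_k)$ are $O(|\delta|^2)$.

For every real $z$, with $m=\max\{|z|,|e^z-1|\}$, we have $\psi(z)\ge C^{-1}\min\{m,m^2\}$. Indeed, the ratio of $\psi(z)$ to $\min\{m,m^2\}$ is positive and continuous for $z\ne0$, and has positive limits at $0$ and $\pm\infty$. Since $\one-\theta\to\one-\bar\theta>0$, the gain \eqref{eq:gain} is at most
\[
\sum_k\Big[C\delta_k^2-C^{-1}\min\{\delta_k,\ \delta_k^2/\beta_k\}\Big].
\]
This is nonpositive once $\delta$ and $t$ are small, a contradiction. Part (i) follows.

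Step (iv): Necessity. If $(p^*,x^*)\to(\bar p,\bar x)$, then $\mu=p^*-Ax^*\to c>0$. By \eqref{eq:theta}, $\theta\le\one$ for small $t$, and hence $\bar\theta\le\one$.

Fix $\xi\in(0,1)^2$. By Brouwer's theorem there is a solution $y$ of
\[
y=(\one-\xi)\,\frac{e^{(V+\Phi y-p^*)/\beta}}{\one+(N-1)e^{(V+\Phi y-p^*)/\beta}} .
\]
The deviator can implement $(\xi,y)$ by a suitable price. This deviation is unprofitable, so Step (ii) yields a response to $\xi$ with $\Gamma\le0$.

Finally, let $\phi_{bb},\phi_{ss}<0$. Two responses $y,\tilde y$ to the same $\xi\in[0,1]^2$ satisfy $(y_k-\tilde y_k)(r_k-\tilde r_k)\ge0$ for each $k$. The form \eqref{eq:weights} is negative definite, so $y=\tilde y$. The response relation has a closed graph. Approximating $\xi$ by interior points therefore gives $\Gamma\le0$ at its unique response.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:explicit}]
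Let $y$ be a response to $\xi$. Put $h=\xi-\bar x$ and $d=y-\bar x$, and define $Q$ as before. The definition of a response gives $\xi\cdot r^+=\one\cdot r^+-(N-1)\,y\cdot r$. Moreover,
\[
y\cdot r=d\cdot\Sigma d+\Phi^T\bar x\cdot d,\qquad h=-(N-1)d-y^0,\qquad c-\Phi^T\bar x=\bar p .
\]
Since $-(N-1)\bar p\cdot d=\bar\theta\cdot r$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma=Q-c\cdot y^0-(\one-\bar\theta)\cdot r^+-\bar\theta\cdot r^- .
\end{equation}

(i) Every term of \eqref{eq:Gamma} is nonpositive. If $\Gamma=0$, then $y^0=r=0$, so $y=\xi=\bar x$. Uniqueness follows from Lemma~\ref{lem:stat}(c). If $\phi_{bs},\phi_{sb}\ge0$, all entries of $-\Phi^{-T}$ are nonnegative, so $\bar\theta\ge(N-1)\bar x>0$.

(ii) For large $|\kappa|$ we have $\det\Phi=\det\Sigma+\kappa^2>0$. Also $\bar\theta\to(1-1/N)\one$, so eventually $\bar\theta_k$ and $1-\bar\theta_k$ are at least $1/(2N)$. With constants independent of $\kappa$,
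\[
Q-c\cdot y^0\le R(\bar x-y^0)-R(\bar x)+C|d|\le C|d| .
\]
The second inequality holds because $(N-1)d\le\bar x-y^0\le\bar x$, so that $\bar x-y^0$ is within $C|d|$ of $[0,1/N]^2$. Since $|r|\ge(|\kappa|-\|\Sigma\|)|d|$, equation \eqref{eq:Gamma} gives $\Gamma<0$ for all $d\ne0$ once $|\kappa|$ is large. If $d=0$, then $\xi\le\bar x$ and $\Gamma=R(\xi)-R(\bar x)$. This is negative unless $\xi=\bar x$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:recip}]
Here $\Phi=\Sigma$ is negative definite. The matrices $A$ and $T$ are symmetric and positive definite, and $T^{-1}\preceq A/(N-1)$. Hence
\[
\Pi^*=Nx\cdot(Ax+T^{-1}x)\le\frac{N^2}{N-1}\,x\cdot Ax .
\]
By Lemma~\ref{lem:stat}(b), the right side tends to $-\one\cdot\Sigma\one/(N-1)=\lim\Pi^{\rm cov}$.
\end{proof}

\textbf{Preliminary result for the proof of Theorem~\ref{thm:A}.} The next lemma excludes asymmetric equilibria, including those in which some platforms nearly abandon one side.

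\begin{lemma}[Stationary allocations are symmetric]\label{lem:sym}
Let $\Phi=\kappa J$ with $\kappa>0$, and let $V>0$. For small $t$, every stationary allocation is symmetric.
\end{lemma}

\begin{proof}
Take any sequence of stationary allocations with $t\downarrow0$. It suffices to show that a subsequence is symmetric. We may assume that every scalar below converges in $[-\infty,\infty]$, and that the ranking of platforms on each side is constant. Throughout, $l$ denotes the side other than $k$.

Direct inversion gives $A_j^{-1}=\diag(q^j)-\omega_jJ/\kappa$, where
\[
\omega_j=\frac{\kappa^2x^j_bx^j_s}{\beta_b\beta_s+\kappa^2x^j_bx^j_s}\in(0,1),\qquad q^j=(1-\omega_j)\frac{x^j}{\beta}.
\]
These quantities satisfy
\begin{equation}\label{eq:q}
q^j_kx^j_l=\frac{\beta_l\omega_j}{\kappa^2}\longrightarrow0,\qquad q^j_bq^j_s=\frac{\omega_j(1-\omega_j)}{\kappa^2}\le\frac1{\kappa^2}.
\end{equation}
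Put $E^i=\lambda+\sum_{j\ne i}q^j$ and $\Omega_i=\sum_{j\ne i}\omega_j$. Then \eqref{eq:foc} becomes
\begin{equation}\label{eq:rows}
x^i=E^i\mu^i-\kappa^{-1}\Omega_iJ\mu^i,\qquad \mu^i=V-v-\beta-\beta\log x^i .
\end{equation}
Taking the inner product with $\mu^i$ gives
\begin{equation}\label{eq:energy}
0\le\sum_kE^i_k(\mu^i_k)^2=x^i\cdot(V-v)+O(t)\le C .
\end{equation}

Step (i): Both $\lambda$ and $v$ are bounded. If $\lambda_k\to\infty$, then $v_k\to0$, and \eqref{eq:energy} gives $\mu^i_k\to0$. This contradicts $\mu^i_k\ge V_k-v_k-\beta_k$. So $\lambda$ is bounded and $x^0\to0$. Summing \eqref{eq:energy} over $i$ shows that $v$ is bounded, and that $M:=\lim(V-v)$ satisfies $M_b+M_s\ge0$. By \eqref{eq:rows}, $\lim\mu^i\ge M$ for all $i$. Moreover,
\begin{equation}\label{eq:fact}
\mu^i_k\to M_k\quad\text{if at least one of }x_k^i,\ q_k^i,\ \omega_i\text{ has a nonzero limit.}
\end{equation}
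Indeed, in each of these cases $x^i_k\ge t^3$ eventually, so $\beta_k\log x^i_k\to0$.

Step (ii): Every $q^j_k$ is bounded. Suppose $q^j_k\to\infty$. By \eqref{eq:q}, $x^j_l\to0$ and $q^j_l\to0$. By \eqref{eq:energy}, $\mu^n_k\to0$ for every platform $n\ne j$. By \eqref{eq:fact}, $\mu^j_k\to M_k$.

We claim that $\Omega_j\mu^j_k\to0$. This is clear if $\Omega_j\to0$. Otherwise some $n\ne j$ has $\lim\omega_n>0$, and \eqref{eq:fact} gives $M_k=\lim\mu_k^n=0$. Row $l$ of \eqref{eq:rows} for platform $j$ now yields $E^j_l\mu^j_l\to0$.

Let $i$ be a largest platform on side $l$. Then $\lim x^i_l\ge1/N$, so $i\ne j$ and $\mu^i_l\to M_l$. Also $\mu_l^j\ge\mu^i_l$. Row $l$ for platform $i$ gives $E^i_l\mu^i_l=x^i_l+o(1)$, so $\mu^i_l>0$ eventually. Therefore
\[
E_l^j\mu^j_l\ \ge\ E_l^j\mu_l^i\ \ge\ (E^i_l-q^j_l)\,\mu^i_l\ \ge\ 1/N-o(1),
\]
a contradiction.

Step (iii): No platform vanishes on both sides. All $T_i$ are now bounded. If $\lim x^i\ne0$, then boundedness of $q^i$ forces $\omega_i\to1$, and so $\mu^i\to M$. At least one such platform exists. For it, $x^i=T_i\mu^i$ shows that $M\ne0$. Hence $M_k>0$ for some side $k$, which we now fix.

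Suppose $x^j\to0$. Then $\lim\Omega_j\ge1$ and $\det T_j\ge\Omega_j^2/\kappa^2$, so $T_j^{-1}$ is bounded. Thus $\mu^j\to0$, contradicting $\lim\mu_k^j\ge M_k>0$.

Step (iv): All shares tend to $\bar x$. In this step, symbols denote limits. We have $\Omega_i=N-1$ and $\mu^i=M$ for every $i$. By \eqref{eq:rows}, the vector
\[
L=x^i+q^iM
\]
does not depend on $i$. Since $M_k>0$, we have $L_k\ge\max_ix_k^i>0$. If $x^i_k=0$, then $x^i_l>0$ by Step (iii). Then \eqref{eq:q} gives $q^i_k=0$ and so $L_k=0$, which is impossible.

Thus all $x^i_k$ are positive. By \eqref{eq:q}, all $q^i_l$ vanish, so $x^i_l=L_l=1/N$ for every $i$. Applying \eqref{eq:q} again, all $q^i_k$ vanish, and $x^i_k=1/N$.

Step (v): Exact symmetry. Subtracting \eqref{eq:foc} for $j$ from \eqref{eq:foc} for $i$ gives
\[
x^i-x^j=T_i(\mu^i-\mu^j)+(A_j^{-1}-A_i^{-1})\mu^j .
\]
By Step (iv), both $\mu^i-\mu^j=\beta\log(x^j/x^i)$ and $A_i-A_j=\diag(\beta/x^i-\beta/x^j)$ have norm at most $Ct|x^i-x^j|$. The matrices $T_i$, $A_i^{-1}$, $A_j^{-1}$ and the vector $\mu^j$ are bounded. Hence $|x^i-x^j|\le Ct|x^i-x^j|$, and $x^i=x^j$ for small $t$.
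\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:A}]
Assumptions I and II hold, with $\Sigma=0$ and $c=V$. The limits of $\Pi^C$ and $\Pi^{\rm cov}$ follow from Theorem~\ref{thm:B} and Corollary~\ref{cor:covered}. By Proposition~\ref{prop:foc} and Lemma~\ref{lem:sym}, every CNE is symmetric and stationary for small $t$. Since $\Phi^{-T}=J/\kappa$,
\[
\bar\theta_b=(N-1)\Big(\frac1N-\frac{V_s}{\kappa}\Big),\qquad \bar\theta_s=(N-1)\Big(\frac1N+\frac{V_b}{\kappa}\Big).
\]
Thus $\bar\theta_s>0$ and $\bar\theta_s-\bar\theta_b=\kappa_2/\kappa$. Also, $\bar\theta<\one$ exactly when $\kappa>\kappa_1$. In that case Lemma~\ref{lem:stat}(c) leaves a single candidate, and it converges to $(\bar p,\bar x)$.

Case (ii). We check the condition on $\Gamma$ using \eqref{eq:Gamma}, with $Q=0$. If $r_b\ge0$, all terms are nonpositive, and they all vanish only at $(\bar x,\bar x)$. If $r_b<0$, then $y_b=0$. Hence $r_s=\kappa/N$, and $r_b^-\le\kappa/N$. Therefore
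\[
\Gamma\le\frac\kappa N\big(\bar\theta_s-1+\max\{0,-\bar\theta_b\}\big)=\frac\kappa N\Big(\max\Big\{\bar\theta_s,\frac{\kappa_2}{\kappa}\Big\}-1\Big)<0 .
\]
Theorem~\ref{thm:B}(i) now gives the claim.

Case (iii). As $\xi\to\one$, every response tends to $0$. Then $r\to(-\kappa/N,\kappa/N)$ and $\Gamma\to(\kappa_2-\kappa)/N>0$. By Theorem~\ref{thm:B}(ii), the candidate cannot be a CNE along any sequence $t\downarrow0$.

Case (i). Put $\eta=\kappa/(N(N-1))$, so that $\eta<V_b$. The last equation of \eqref{eq:lcp} reads
\[
V_b\lambda_b=\frac{N-1}{\kappa}(\eta+V_s-v_s),\qquad V_s\lambda_s=\frac{N-1}{\kappa}(\eta-V_b+v_b).
\]
The second equation forces $v_b>0$. Hence $\lambda_b=0$ and $v_s=V_s+\eta$, and then $\lambda_s=0$. So the only solution has $\lambda=0$ and $v=\bar v:=(V_b-\eta,\,V_s+\eta)>0$.

Regard $x$ and $T$ as functions of $v$. Stationarity says that $v$ is a fixed point of
\[
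v\mapsto V-\beta-\beta\log x-T^{-1}x .
\]
On a small box around $\bar v$, the vectors $x^0$ and $\lambda$ and their derivatives are exponentially small in $1/t$. The map thus converges in $C^1$ to the constant $\bar v$, and is a contraction for small $t$. Together with Lemma~\ref{lem:stat}(b), this shows that there is exactly one symmetric stationary allocation. It satisfies
\[
\mu\to(\eta,-\eta),\qquad p\to\frac{(\kappa,-\kappa)}{N-1},\qquad \Pi\to0 .
\]

It remains to exclude profitable deviations. By \eqref{eq:theta}, for small $t$ we have $\theta_b\in(0,1)$, $\theta_s\ge1/2$ and $-\beta_s(1-\theta_s)\le Cx^0_s$. Pinsker's inequality gives $D_b\ge d_b^2$. By \eqref{eq:gain}, the gain is at most
\begin{equation}\label{eq:bert}
-\beta_bd_b^2-\tfrac12\beta_s\psi(a_s)+Cx^0_s\psi(a_s^0).
\end{equation}
After any deviation $y_b\le1/(N-1)$, so rivals offer sellers at least $V_s-\kappa/(N-1)-p_s\ge V_s/2$. Hence both $x^0_s$ and $y^0_s=x^0_se^{a^0_s}$ are at most $\gamma:=e^{-V_s/(2\beta_s)}$.

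Let $\chi(z)=\min\{|z|,z^2\}$. We have $\psi(z)\le\chi(z)$ for $z\le0$, and $e^{-z}\psi(z)\le\chi(z)$ for $z\ge0$. Thus $x_s^0\psi(a^0_s)\le\gamma\chi(a_s^0)$. By \eqref{eq:rival}, $a^0_s=a_s+\kappa d_b/\beta_s$. Using $\chi(z+z')\le4\chi(z)+4\chi(z')$ and $\chi\le C\psi$, we get
\[
x^0_s\psi(a^0_s)\le C\gamma\big(\psi(a_s)+d_b^2/t^2\big).
\]
Since $\gamma=o(t^3)$, expression \eqref{eq:bert} is nonpositive for small $t$, uniformly over deviations.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:C}]
Step (i): A local equilibrium. Put $\tau=1/\kappa$ and $P^j(x)=g^j(x^j)-U^j(x)$. An allocation $x$ near $\hat x$ is a users' equilibrium at the prices $p^j=P^j(x)+\kappa Jx^j$. Let platform $i$ move to nearby shares $\xi$, and its rivals to nearby shares $y=(y^j)_{j\ne i}$. Rivals' prices are unchanged exactly when
\[
J(y^j-x^j)+\tau\big[P^j(\xi,y)-P^j(x)\big]=0\qquad\text{for all }j\ne i .
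\]
Since $J$ is invertible, the implicit function theorem gives a locally unique $C^2$ solution $y=Y_i(\xi,x,\tau)$ for $(\xi,x,\tau)$ near $(\hat x^i,\hat x,0)$. It satisfies $Y_i(x^i,x,\tau)=Y_i(\xi,x,0)=x^{-i}$. Define
\[
f_i(\xi,x,\tau)=\xi\cdot P^i\big(\xi,Y_i(\xi,x,\tau)\big),\qquad F(x,\tau)=\big(\nabla_\xi f_i(x^i,x,\tau)\big)_{i=1}^N .
\]
At $\tau=0$, the function $f_i$ is the Cournot profit. By (R2) and (R3), the equation $F=0$ has a locally unique solution $x=x(\tau)=\hat x+O(\tau)$. For small $|\tau|$, the function $f_i(\cdot,x(\tau),\tau)$ is strictly concave on a fixed ball around $\hat x^i$. So there is a fixed neighborhood of $\hat x$ in which no deviation from $x(\tau)$ is profitable.

Step (ii): A bound on all profitable deviations. Suppose platform $i$ has profitable deviations from $x=x(\tau)$ along a sequence $\tau\to0$. Let $z$ and $u$ be the resulting shares and utilities. For each rival $j$,
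\begin{equation}\label{eq:rigid}
u^j=U^j(x)+g^j(z^j)-g^j(x^j)+\kappa J(z^j-x^j).
\end{equation}
Taking the inner product with $z^j-x^j$ eliminates $\kappa$ and gives $(z^j-x^j)\cdot u^j\le C$. Profitability gives $z^i\cdot u^i\le C$.

Let $m_k=\max\{0,u^1_k,\dots,u_k^N\}$. Each user can choose any platform or the outside option. The deterministic utility of her choice is thus at least $m_k$ minus the range of her tastes. Averaging gives $\sum_{j\ge1}z^j_ku^j_k\ge m_k-\rho_k$. We combine these inequalities, with $j$ ranging over rivals, to obtain
\[
\sum_k\Big[(x^0_k+x^i_k)\,m_k+\sum_{j\ne i}x^j_k\,(m_k-u^j_k)\Big]\le C .
\]
Every term is nonnegative. This uses $m_k\ge0$, which is guaranteed by the outside option. The shares in $x$ are bounded away from zero. Hence rivals' utilities are bounded, and $u^i$ is bounded above. By \eqref{eq:rigid}, $z^j-x^j=O(\tau)$ for all rivals.

Step (iii): Passing to the limit. Take a subsequence on which $(z,u)$ converges, allowing $u^i_k\to-\infty$. A profile $u$ supports $z$ exactly when $(z_k^j)_{j\ge1}$ is a subgradient of
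\[
G_k(u_k)=\mathbb E\max\{\varepsilon_k^0,\ u_k^1+\varepsilon_k^1,\ \dots,\ u_k^N+\varepsilon_k^N\}
\]
at $u_k$, for both sides. The subgradient inequalities in the coordinates that stay finite pass to the limit by dominated convergence. If $u_k^i\to-\infty$, integrability gives
\[
z^i_k|u^i_k|\le|u^i_k|\;\mathbb P\big(\varepsilon^i_k-\varepsilon^0_k\ge|u^i_k|\big)\longrightarrow0 .
\]
The limit is therefore a quantity deviation from $\hat x$ with profit at least $\pi^i(\hat x)$. By (R2), $z\to\hat x$. This contradicts Step (i).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:logit}]
Here $g^i(x)=V+\Sigma x$ and $U^i=\beta\log(x^i/x^0)$. Each Cournot profit is strictly concave in $x^i$ and extends continuously to $x^i_k=0$. The Cournot first-order conditions are
\begin{equation}\label{eq:cournot}
\nabla R(x^i)-\beta-\beta\log(x^i/x^0)-\beta x^i/x^0=0 .
\end{equation}
Subtracting the conditions for $i$ and $j$ and taking the inner product with $x^i-x^j$ shows that $x^i=x^j$. With $x^0=\one-Nx$, the left side of \eqref{eq:cournot} is the gradient of a strictly concave function on $(0,1/N)^2$. Its $k$th component tends to $+\infty$ as $x_k\to0$ and to $-\infty$ as $x_k\to1/N$. Hence \eqref{eq:cournot} has exactly one solution $\hat x$, and (R1) and (R2) hold.

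At $\hat x$, with $x$ the common share vector, block $(i,j)$ of the Jacobian of \eqref{eq:cournot} is
\[
\delta_{ij}\big[2\Sigma-\diag(\beta/x+\beta/x^0)\big]-\diag\big(\beta/x^0+\beta x/(x^0)^2\big).
\]
The Jacobian is negative definite, so (R3) holds. Theorem~\ref{thm:C} now gives existence of a CNE.

For uniqueness, take any CNE along a sequence $|\kappa|\to\infty$. Assumption I holds, since $\det\Phi=\det\Sigma+\kappa^2$. As in Lemma~\ref{lem:stat}(b),
\[
0\le\sum_k\lambda_k(\mu^i_k)^2\le x^i\cdot\mu^i\le C-x^i\cdot v .
\]
Summing over $i$ shows that $v$ is bounded. Since $\beta$ is fixed, $\lambda$ is bounded away from zero, and each $\mu^i$ is bounded. By \eqref{eq:defs}, all shares are bounded away from zero, and so $A_j^{-1}\to0$. In the limit, \eqref{eq:foc} becomes $x^i=\lambda\mu^i$, which is \eqref{eq:cournot}. Thus the allocations converge to $\hat x$. Near $\hat x$, every CNE solves $F(x,\tau)=0$, and this equation has only one solution there.
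\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:general}]
A user who joins platform $i$ has $-u^i_k\le\varepsilon^i_k-\varepsilon^0_k$. Averaging gives the upper bound.

For the lower bound, note that the Cournot game separates across sides. Fix a side $k$, a platform $i$ and a number $\delta>0$, and let $\sigma_i=\hat x^i_k+\hat x_k^0$. If $\delta<\sigma_i$, let the platform choose $z^i_k=\sigma_i-\delta$, which leaves a mass $\delta$ outside. All shares are positive, so $G_k(u_k)-\sum_{j\ge1}z_k^ju_k^j$ is coercive. Any minimizer supports these shares.

Each user who stays outside has a taste range of at least $u^i_k$, so $u_k^i\le\rho_k/\delta$. The platform therefore earns at least $(\sigma_i-\delta)V_k-\rho_k/\delta$ on side $k$. If $\delta\ge\sigma_i$, closing the side achieves the same bound. By (R2), its equilibrium profit on that side is no smaller. Optimizing over $\delta$ gives $\sigma_iV_k-2\sqrt{\rho_kV_k}$. Since $\sum_i\sigma_i\ge1$, summing over platforms and sides proves the bound. The last assertion follows from Theorem~\ref{thm:C}.
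\end{proof}

\end{document}
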